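# Linear Programming Problems with Bounded Variables Can Require Exponentially Many Passes with Polynomial Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** — Linear programming (LP) problems with $m$ equations, $n\gg m$ variables, and $L$-bit integer data are considered. The columns are read repeatedly in a given order by an algorithm with limited memory. For nonnegative variables, feasibility is known to be decidable in $O(m\log n)$ passes with memory polynomial in $m$, $L$, and $\log n$. It is proved that, if the variables are confined to $[0,1]$, every randomized algorithm with such memory needs $2^{m-1}$ passes in the worst case. The hard problems have $\log n=O(m^2)$ and $L=2^{O(m)}$. With memory $n^\delta\,\mathrm{poly}(m,L)$, where $\delta\in(0,1)$ is fixed, $\Omega(m^{\lceil1/\delta\rceil-1})$ passes are needed even when $n$ and $L$ are polynomial in $m$. For fixed $m\ge2$ and $\delta\to0$, the optimal number of passes is $\Theta(\delta^{-(m-1)})$, compared with $O(1/\delta)$ for nonnegative variables. The lower bounds also hold for exact least absolute deviation regression.

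**Keywords:** large linear programming problems, bounded variables, Newton's method, limited memory, lower bounds

## 1. INTRODUCTION

An LP problem with few equations and very many variables can be solved by working with the small dual vector. In [1], this is done by the generalized Newton's method, which reaches an exact solution in finitely many steps. A step needs only a gradient and an $m\times m$ matrix, and both can be accumulated block by block in one pass over the columns. This raises the question of how many passes are needed for an exact solution, by this or any other method, independently of the size of the numbers.

For nonnegative variables, the answer is favorable. With memory about $n^\delta$, Chan and Chen [2] obtained $O(\delta^{-(m-1)})$ passes in fixed dimension. Assadi, Karpov, and Zhang [3], building on Clarkson's algorithm [4], reduced this to $O(m/\delta)$. In particular, $O(m\log n)$ passes suffice with memory polynomial in $m$, $L$, and $\log n$.

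Upper bounds on the variables are usually regarded as a minor complication. In the method of [1], they only replace the positive part of a vector by its projection on a box. In fixed dimension, linear running time is retained [5, 6]. However, Clarkson's argument is lost, because the dual problem now involves a sum of $n$ terms, all of which may affect the solution. Interior point methods with small memory are available for nonnegative variables [7] and for flows with capacities [8], but their numbers of passes depend on the required precision.

The earlier lower bounds known to us leave room for a Clarkson-type result with bounded variables. Those for selection and two-dimensional LP are linear in $1/\delta$ (see [3, 9, 10]). The bound for maximum flow in [11] concerns memory smaller than $m^2$.

In this paper, we show that no such result exists. Theorem 1 gives a lower bound for all randomized algorithms. Theorem 2 deduces that upper bounds on the variables change the number of passes from polynomial to exponential. Theorem 3 shows that the dependence on $\delta$ is optimal for every fixed $m$.

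The proof uses pointer chasing [12], nested false alternatives as in lower bounds for selection [9, 10], and a standard entropy estimate. Pointer chasing was combined with the difficulty of set intersection in [11]. The new element is a construction in which exponentially many consecutive steps reuse the same $m-1$ dual coordinates. The old digits of each coordinate are concealed by fresh digits of the others.

## 2. BASIC THEOREMS

Consider the system

$$Ax=b,\qquad 0_n\le x\le1_n. \tag{B}$$

Here, $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$ have entries of absolute value at most $2^L$, where $L\ge1$. The columns of $A$ are denoted by $a_i$, and logarithms are binary. By the separation theorem, (B) is consistent if and only if

$$F(\pi)=\sum_{i=1}^n(a_i^\top\pi)_+-b^\top\pi\ \ge\ 0\qquad\text{for all }\pi\in\mathbb R^m. \tag{1}$$

In one *pass*, an algorithm reads $a_1,\dots,a_n$ in this order. It has *memory* $s$ if it retains at most $s$ bits between consecutive columns and between passes. It *decides* (B) if, on every input, it determines consistency correctly with probability at least $2/3$. In the lower bounds, the algorithm has free access to $b$, to its position in the input, and to random bits. Its computations are unrestricted.

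**Theorem 1.** *Let $q,g,H$ be positive integers with $qg\ge2$, let $m>qH$, and let $N\ge2$ be a power of two. Set*

$$r=gH,\qquad T=(qg)^H,\qquad n=TN^r,\qquad L=16rT^4\log N.$$

*If*

$$N\ge100\,r^2T^2\,(Ts+rmL), \tag{2}$$

*then every algorithm with memory $s$ that decides* (B) *for these $m,n,L$ makes at least $T$ passes in the worst case.*

The proof occupies Sections 3 and 4. Three choices of the parameters are of particular interest.

**Theorem 2.** *Fix $C\ge1$ and $\delta\in(0,1)$, and set $\rho=\lceil1/\delta\rceil-1$. Algorithms deciding* (B) *with $m\ge2$ equations satisfy the following worst-case bounds.*

(a) *With memory $(mL\log n)^C$, at least $2^{m-1}$ passes are needed. This holds for problems with $\log n=O(m^2)$ and $L=2^{O(m)}$.*

(b) *With memory $Cn^\delta(mL)^C$ and $m>2\rho$, at least $\lfloor(m-1)/\rho\rfloor^{\rho}$ passes are needed. This holds for problems with $n$ and $L$ bounded by polynomials in $m$.*

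(c) *With memory $Cn^\delta(mL)^C$ and $\rho\ge2(m-1)$, at least $\lfloor\rho/(m-1)\rfloor^{m-1}$ passes are needed.*

**Proof.** For (a), take $q=1$, $g=2$, $H=m-1$, and $N=2^{C'm}$ with an integer $C'\ge 2$. The right-hand side of (2) is at most $(C')^{O(C)}2^{O(Cm)}$. Hence (2) holds if $C'$ is large enough in terms of $C$.

For (b), take $g=1$, $H=\rho$, and $q=\lfloor(m-1)/\rho\rfloor$. For (c), take $q=1$, $H=m-1$, and $g=\lfloor\rho/(m-1)\rfloor$. In both cases, $r\le\rho$ and $r\le T$. The right-hand side of (2) is therefore at most

$$(mT)^{O(C)}N^{\rho\delta}(\log N)^C.$$

Since $\rho\delta<1$, condition (2) holds for some $N\le(mT)^{C'}$, where $C'$ depends only on $C$ and $\delta$. In case (b), we also have $T\le m^\rho$, which gives the polynomial bounds on $n$ and $L$. $\square$

For comparison, the system $Ax=b$, $x\ge0_n$ is consistent if and only if

$$\max\{b^\top\pi:\ A^\top\pi\le0_n,\ \|\pi\|_\infty\le1\}=0.$$

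By [3, Theorem 1], for every positive integer $k\le\ln n$, this problem can be solved with high probability in $O(mk)$ passes with memory $n^{1/k}\mathrm{poly}(m,L,\log n)$. Thus, without the upper bounds, the three cases of Theorem 2 require only $O(m^3)$, $O(m/\delta)$, and $O(m/\delta)$ passes, respectively, provided that $C$ is sufficiently large.

**Theorem 3.** *For every $m\ge2$ and $\delta\in(0,1)$, system* (B) *can be decided in at most $(9m^2/\delta)^{m-1}$ passes with memory $C_{m,\delta}\,n^\delta L$, where $C_{m,\delta}$ depends only on $m$ and $\delta$.*

This theorem is proved in Section 5. Together with Theorem 2(c), it shows that, for fixed $m$, the optimal number of passes is $\Theta(\delta^{-(m-1)})$ as $\delta\to0$.

## 3. GENERATION OF THE HARD PROBLEMS

As in the test generator of [1], we first choose a dual vector and then fit the data to it. The matrix consists of $T$ blocks. Each block contains one true record among many false ones, and the true record of block $j$ points to that of block $j+1$. All true records must agree with the same dual vector. The main task is to prevent later blocks from disclosing the digits of this vector used by earlier blocks.

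Assume the hypotheses of Theorem 1, and put

$$K=qg,\qquad \lambda=4r\log N,\qquad \lambda_i=\lambda K^{3(H-i)},\qquad G=2^{\lambda T^3}.$$

Note that $T\ge2$ and that (2) implies $N\ge100Tmr$.

**The dual vector.** Take the complete ordered $K$-ary tree of height $H$. Number its nodes in preorder, so that a node precedes its descendants and each subtree receives consecutive numbers. The root has number $0$, and the leaves are $u_1<\dots<u_T$.

To every node $t$ of depth $i\ge1$, assign a coordinate

$$\kappa(t)\in\{(i-1)q+1,\dots,iq\}$$

in such a way that each of these $q$ values occurs $g$ times in every family of siblings. For such a node, define

$$R_t=2^{\lambda_i},\qquad Q_t=\prod_{1\le t'\le t,\ \kappa(t')=\kappa(t)}R_{t'}.$$

Choose independent uniform digits $X_t\in\{0,\dots,R_t-1\}$, and set

$$p_k=\sum_{\kappa(t)=k}X_t/Q_t\quad(1\le k\le m-1),\qquad \pi=(p,1).$$

Empty sums are zero. All components of $p$ lie in $[0,1)$.

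Fix $j$, and let $0=t_0<t_1<\dots<t_H=u_j$ be the path to the $j$th leaf. With $e_k$ denoting a unit coordinate vector, define

$$v_j=\sum_{i=1}^HQ_{t_i}e_{\kappa(t_i)}\in\mathbb Z^{m-1},$$

$$Z_j=\sum_{i=1}^H\lfloor Q_{t_i}p_{\kappa(t_i)}\rfloor=\sum_{i=1}^H\ \sum_{t\le t_i,\ \kappa(t)=\kappa(t_i)}\frac{Q_{t_i}}{Q_t}X_t. \tag{3}$$

Then

$$Z_j\le v_j^\top p<Z_j+H. \tag{4}$$

Let $\alpha_{jt}$ be the integer coefficient of $X_t$ in (3). Let $D_j$ consist of the nodes occurring in (3) whose parent lies on the path. Then $|D_j|\le gH=r$. The set $D_j$ contains $t_1,\dots,t_H$, each with coefficient one, and its largest element is $u_j$.

All nodes with numbers in $(t_{i-1},u_j]$ are descendants of $t_{i-1}$. Hence a node $t\notin D_j$ of depth $i'$ that occurs in (3) satisfies $t_{i-1}<t<t_i$ for a unique $i<i'$. Let $W_{jt_i}$ be the sum of the terms $\alpha_{jt}X_t$ assigned in this way to $i$. For the other elements $t\in D_j$, set $W_{jt}=0$. Thus,

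$$Z_j=\sum_{t\in D_j}\alpha_{jt}(X_t+W_{jt}), \tag{5}$$

and $W_{jt}$ depends only on $X_1,\dots,X_{t-1}$.

The node $t_{i-1}$ has $K^{i'-i+1}$ descendants of depth $i'$. The terms of depth $i'>i$ in $W_{jt_i}$ therefore belong to the last $K^{i'-i+1}$ digits of an integer written in base $2^{\lambda_{i'}}$. Since

$$\lambda_{i'}K^{i'-i+1}=\lambda_iK^{1-2(i'-i)}\le\lambda_i/2,$$

we obtain

$$0\le W_{jt_i}\le H2^{\lambda_i/2}. \tag{6}$$

Define the concealed digits

$$V_{jt}=(X_t+W_{jt})\bmod R_t,\qquad t\in D_j.$$

**The right-hand side.** Set

$$E_j=G^{3(T+1-j)},\qquad \Gamma_j(z)=mE_j\,(2zv_j,\,-z^2).$$

Choose uniform vectors $\zeta_j\in\{0,\dots,E_j-1\}^m$ and a uniform bit $\theta$, independently of one another and of the digits. Define

$$M_j=\Gamma_j(Z_j)+\zeta_j\quad(1\le j\le T),\qquad M_{T+1}=\theta e_m,$$

$$\eta_j=(\zeta_j-M_{j+1})\bmod E_j,\qquad b=M_1, \tag{7}$$

where the residue is taken componentwise.

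The *true label* of block $j$ with index $t\in D_j$ is $V_{jt}$ if $t<u_j$, and is the pair $(V_{jt},\eta_j)$ if $t=u_j$. Let $\Sigma_{jt}$ be the full range of this label. The following properties are immediate from the definitions.

(I) The digit $V_{jt}$ is a function of $X_1,\dots,X_t$. It is uniform and independent of $(X_1,\dots,X_{t-1},\zeta_1,\dots,\zeta_T)$.

(II) The pair $(V_{ju_j},\eta_j)$ is uniform and independent of $(X_1,\dots,X_{u_j-1},\zeta_1,\dots,\zeta_{j-1})$.

(III) For $1\le k\le T$, the vectors $b,\eta_1,\dots,\eta_{k-1}$ are functions of $(X_1,\dots,X_{u_k},\zeta_1,\dots,\zeta_k)$.

**The columns.** A *table* for block $j$ is a complete $N$-ary tree whose levels below the root are indexed by the elements of $D_j$ in increasing order. Every vertex at level $t$ carries a label from $\Sigma_{jt}$.

Independently for each block, choose a uniform path from the root to a leaf and write the true labels along it. Choose all other labels independently and uniformly. By (I) and (II), each table, taken separately, is uniformly distributed.

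A leaf of the table determines digits $y_t$, $t\in D_j$, and a vector $\eta$, read along its path. Associate with this leaf

$$z=\sum_{t\in D_j}\alpha_{jt}y_t,\qquad B=\Gamma_j(z)+\eta.$$

Sort the leaves by increasing $z$, breaking ties in a fixed way. Denote the resulting pairs by $(z_i,B_i)$, and put $B_0=0_m$. The columns of block $j$ are the differences

$$B_i-B_{i-1},\qquad 1\le i\le N^{|D_j|},$$

followed by zero columns up to a total of $N^r$. Thus, a block depends only on its table. The blocks are arranged in $A$ in the order $T,T-1,\dots,1$.

We next check the sizes of the entries. For a node of depth $i$, we have $Q_t\le2^{\lambda_iK^i}\le G^{1/4}$. Consequently, all the numbers $z$ and $Z_j$ lie between $0$ and $rG^{1/4}\le G^{1/2}$. The vectors $M_j$ and the points $B_i$ of block $j$ therefore have maximum norm at most $2mE_jG$. It follows that

$$\|M_{j+1}\|_\infty\le2^{-\lambda}E_j\qquad(1\le j\le T), \tag{8}$$

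and all entries of $A$ and $b$ are bounded by $4mE_1G\le G^{4T}=2^L$.

**Lemma 1.** *With probability at least $0.99$, there is a vector $x^*\in\{0,1\}^n$ such that*

$$Ax^*+\theta e_m=b,\qquad F(\pi)=-\theta. \tag{9}$$

*In this event,* (B) *is consistent if and only if $\theta=0$.*

**Proof.** We exclude three events.

First, reduction modulo $R_t$ may change some $X_t+W_{jt}$. By (6), this has probability at most $TH^22^{-\lambda/2}$.

Second, reduction modulo $E_j$ may change some vector in (7). By (8), this has probability at most $Tm2^{-\lambda}$.

Third, two leaves of one table may have $|z-z'|\le2H$. The last digit of a leaf is uniform on $2^\lambda$ values, is independent of the other digits in that table, and has coefficient one. Hence this has probability at most $TN^{2r}(4H+1)2^{-\lambda}$.

Since $2^\lambda=N^{4r}$ and $H<m$, the sum of these probabilities is at most $3Tm^2/N^2<0.01$.

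Suppose that none of these events occurs. Let $i_*$ be the position of the true leaf in the sorted list of block $j$. By (5) and (7),

$$z_{i_*}=Z_j,\qquad B_{i_*}=M_j-M_{j+1}.$$

Put $\tau=v_j^\top p$. For every vector $\eta$ in the table, $0\le\pi^\top\eta<mE_j$. Thus, for $i\ge2$,

$$\pi^\top(B_i-B_{i-1})=mE_j\bigl[(z_i-z_{i-1})(2\tau-z_i-z_{i-1})+\varepsilon_i\bigr],\qquad|\varepsilon_i|<1.$$

By (4) and the inequality $z_i-z_{i-1}\ge2H+1$, this expression is positive for $i\le i_*$ and negative for $i>i_*$. Also, $\pi^\top B_1\ge0$, because $0\le z_1\le\tau$.

Let $x^*$ select the first $i_*$ columns of each block. Then

$$Ax^*=\sum_j(M_j-M_{j+1})=b-\theta e_m,\qquad \sum_i(a_i^\top\pi)_+=\pi^\top Ax^*.$$

This proves (9). The last assertion follows from (1). $\square$

## 4. THE LOWER BOUND ON THE NUMBER OF PASSES

**Lemma 2.** *Under condition* (2), *an algorithm with memory $s$ and at most $T-1$ passes outputs $\theta$ with probability at most $0.6$ on the random input of Section 3.*

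**Proof.** By fixing the random bits and adding idle passes, we may assume that the algorithm is deterministic and makes exactly $T-1$ passes. At a given position in the run, the memory state after a block is a function of the preceding state, of $b$, and of the table of that block.

We compare the actual run with an auxiliary process in which the true labels are inserted gradually.

*The auxiliary process.* Choose $X,\zeta,\theta$ as before. For each block $j$, maintain a nonempty set $\mathcal A_j$ of tables and a current vertex. Initially, $\mathcal A_j$ is the set $\mathcal A_j^0$ of all tables, and the current vertex is the root. There are two operations, both using fresh randomness.

To *read* block $j$, draw a uniform table from $\mathcal A_j$ and compute the next memory state. Then retain in $\mathcal A_j$ exactly the tables that produce this state from the preceding one.

To *insert* the next true label $y\in\Sigma_{jt}$, move the current vertex to a uniformly chosen child. Let $\mathcal A'$ be the set of tables in $\mathcal A_j$ that have label $y$ at this child, and put

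$$\mu=|\Sigma_{jt}|\,\frac{|\mathcal A'|}{|\mathcal A_j|}.$$

With probability $\min(1,\mu)$, replace $\mathcal A_j$ by $\mathcal A'$. Otherwise, record a *failure* and leave $\mathcal A_j$ unchanged. The process continues in either case.

Set $u_0=0$. In pass $k=1,\dots,T$, visit the blocks in the order $T,\dots,1$. At block $j$, first insert its true labels with indices $u_{k-1}<t\le u_k$, in increasing order. Then, if $k<T$, read the block.

The output is determined at the end of pass $T-1$. By (I) and (III), the vector $b$ and the labels inserted up to that time do not involve $\theta$. Hence the auxiliary process outputs $\theta$ with probability exactly $1/2$.

*Comparison with the actual run.* Fix $X,\zeta,\theta$, the chosen paths, and a sequence of memory states between blocks. Let $\mathcal A_j^*$ be the set of tables that carry the true labels on the chosen path and agree with all prescribed transitions for block $j$.

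Conditionally on $X,\zeta,\theta$ and the paths, the actual tables are independent and uniform subject to their true labels. The conditional probability of the prescribed states is therefore

$$\prod_{j=1}^T\left(\frac{|\mathcal A_j^*|}{|\mathcal A_j^0|}\prod_{t\in D_j}|\Sigma_{jt}|\right). \tag{10}$$

Now compute the conditional probability of obtaining these states without a failure in the auxiliary process. Each reading contributes the ratio of the new size of $\mathcal A_j$ to its old size. Each insertion contributes $\min(1,\mu)\le\mu$. The ratios telescope, so the product is at most (10).

The variables $X,\zeta,\theta$ and the paths have the same joint distribution in both experiments. Thus, the probability of any event concerning these variables and the states differs between the experiments by at most the probability of a failure. It remains to bound that probability by $0.1$.

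*Independence of the inserted label.* Consider the insertion of the label with index $t$ into block $j$ in pass $k$. Necessarily $j\ge k$. We claim that this label is uniform and independent of the pair consisting of $\mathcal A_j$ and the current vertex.

If $k=1$, the block has not yet been read. The pair depends only on its own earlier labels and on the auxiliary randomness, so (I) and (II) apply.

If $k\ge2$, the block was last read in pass $k-1$, before block $k-1$ was visited. At that time, all inserted digits had indices at most $u_{k-1}$, and the only inserted vectors were $\eta_1,\dots,\eta_{k-2}$. Since then, the pair has changed only through insertions of its own digits with indices less than $t$. By (I) and (III), it is a function of

$$X_1,\dots,X_{t-1},\quad\zeta_1,\dots,\zeta_{k-1}$$

and of the auxiliary randomness. The claim follows from (I) if $t<u_j$. If $t=u_j$, then $j=k$, and it follows from (II).

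*The probability of a failure.* Define

$$d_j=\log\bigl(|\mathcal A_j^0|/|\mathcal A_j|\bigr).$$

The expected increase of $d_j$ at a reading is the entropy of the next state, which is at most $s$. At an insertion, it is

$$\min(1,\mu)\log(|\Sigma_{jt}|/\mu)\le\log|\Sigma_{jt}|+1\le\lambda T^3+3m\lambda T^4+1\le mL,$$

where the left-hand side is zero if $\mu=0$. Therefore, at every stage,

$$\mathbb E\,d_j\le Ts+rmL. \tag{11}$$

Condition on $\mathcal A_j$ and the current vertex just before an insertion. Let $P_1,\dots,P_N$ be the distributions of the labels of its children in a uniform table from $\mathcal A_j$. Let $U$ be the uniform distribution on $\Sigma_{jt}$. These labels are independent and uniform in $\mathcal A_j^0$, so subadditivity of entropy gives

$$\sum_{c=1}^N\mathrm{KL}(P_c\,\|\,U)\le d_j,$$

where $\mathrm{KL}$ is the relative entropy in bits.

By the independence just proved, the conditional probability of failure equals

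$$\frac1N\sum_{c=1}^N\ \sum_{y\in\Sigma_{jt}}\bigl(U(y)-P_c(y)\bigr)_+.$$

This is the average total variation distance between $P_c$ and $U$. By the Pinsker and Cauchy–Schwarz inequalities, it is at most $\sqrt{d_j/N}$.

There are at most $Tr$ insertions. By (11), Jensen's inequality, and (2), the probability of any failure is at most

$$Tr\sqrt{(Ts+rmL)/N}\le0.1.\qquad\square$$

**Proof of Theorem 1.** By Lemma 1, an algorithm deciding (B) determines $\theta$ with probability at least $0.99\cdot2/3=0.66$. By Lemma 2, it cannot do so in at most $T-1$ passes. $\square$

## 5. THE MULTIDIMENSIONAL SEARCH METHOD

We prove Theorem 3 by adapting the search technique of [5, 6] to repeated passes, in the spirit of [2]. Assume $n\ge2$. Constants in this section may depend on $m$ and $\delta$.

By (1) and homogeneity, it suffices to minimize $F$ on the $2^m$ facets of the unit $\ell_1$ ball. These are simplices of dimension $m-1$, and they can be processed during the same passes.

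Say that a column $a_i$ *crosses* a simplex if $a_i^\top\pi$ takes both positive and negative values on it. If no column crosses a simplex, then $F$ is affine on it. Put

$$\nu=\lceil n^{\delta/(2m^2)}\rceil,\qquad k=\lfloor2m^2/\delta\rfloor+1,\qquad\sigma=\lceil C_0\nu\ln n\rceil,$$

where $C_0$ is a sufficiently large constant. Note that $\nu^k>n$.

The following procedure returns a minimizer and the minimum of $F$ on a rational simplex $\Delta$ of dimension $d$. If $d=0$, it evaluates $F$ in one pass. Otherwise, it repeats these steps $k$ times.

1. In one pass, draw $\sigma$ independent uniform samples from the columns crossing $\Delta$, if there are any, by reservoir sampling. Subdivide $\Delta$ by the sampled hyperplanes $a_i^\top\pi=0$. Triangulate the subdivision without new vertices, obtaining $O(\sigma^d)$ simplices.
2. For each simplex $\Delta'$, form the smaller simplex $\Delta'_\varepsilon$ on which all its barycentric coordinates are at least $\varepsilon$. Recursively minimize $F$ on all facets of all the simplices $\Delta'$ and $\Delta'_\varepsilon$, using the same passes for all these calls.
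3. Replace $\Delta$ by a simplex $\Delta'$ containing the best point found.

Finally, the procedure evaluates $F$ at the vertices of $\Delta$ in one pass and returns the best vertex.

To choose $\varepsilon$, let $\ell$ bound the bit length of the vertices of $\Delta$. Some minimizer $z$ of $F$ on $\Delta$ is a vertex of its subdivision by all $n$ hyperplanes. By Cramer's rule, $z$ and the vertices of every $\Delta'$ have length $O(\ell+L)$. We can thus take $\varepsilon=2^{-O(\ell+L)}$ smaller than $1/m$ and than every positive barycentric coordinate of $z$ in any $\Delta'$.

Step 3 preserves the minimum. Indeed, let $y$ minimize $F$ on the union of the relative boundaries of the simplices $\Delta'$. If $F(y)=F(z)$, the assertion is clear. Otherwise, the convex set

$$\{\pi\in\Delta:F(\pi)<F(y)\}$$

misses all these boundaries and lies in the relative interior of a single simplex $\Delta'$. The segment $(y,z]$ lies in this set. Since $z\in\Delta'_\varepsilon$ and $y\notin\Delta'_\varepsilon$, it meets a facet of $\Delta'_\varepsilon$. The best point found thus has value less than $F(y)$, and Step 3 selects $\Delta'$.

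The set of columns crossing a simplex is determined by the sign vectors of $A^\top\pi$ at its vertices. There are $O(n^m)$ sign vectors and hence $O(n^{m^2})$ such sets. A set containing more than a fraction $1/\nu$ of the columns crossing $\Delta$ is missed by the sample with probability at most $n^{-C_0}$. No sampled column crosses any $\Delta'$.

Thus, except with probability $O(n^{m^2-C_0})$, a repetition reduces the number of crossing columns by a factor of at least $\nu$. After $k$ successful repetitions, none remain, and the returned vertex is a minimizer. There are $O(\sigma^{m^2})$ repetitions in all recursive calls together, so the total error probability is below $1/3$ for sufficiently large $C_0$.

The numbers of passes satisfy $P_0=1$ and

$$P_d\le k(P_{d-1}+1)+1\le3kP_{d-1}.$$

Hence $P_{m-1}\le(9m^2/\delta)^{m-1}$. Every simplex arises from at most $mk$ subdivision steps, so its vertices have length $O(L)$. The algorithm stores $O(\sigma^{m^2})$ numbers of length $O(L+\log n)$, which is $O(n^\delta L)$ bits. Theorem 3 is proved. $\square$

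## 6. APPLICATIONS TO NEWTON'S METHOD AND REGRESSION

The lower bounds do not depend on having to recognize inconsistent systems. For the data of Section 3, consider

$$\min\{x_0:\ Ax+x_0e_m=b,\ \ 0_n\le x\le1_n,\ \ 0\le x_0\le1\}. \tag{12}$$

In the event of Lemma 1, the point $(x^*,\theta)$ is feasible. Multiplying the equations by $\pi$ gives $x_0\ge-F(\pi)=\theta$ for every feasible point. Thus, the optimal value is $\theta$. By Lemma 2, the bounds of Theorem 2 hold for finding the optimal value of a feasible problem with error less than $1/2$. They also hold for finding a specified component of an optimal solution, including the normal solution or the projection of a given point on the solution set.

For bounded variables and costs $c_i$, the auxiliary function of [1] becomes

$$S(p)=b^\top p-\sum_i\psi(\hat x_i+a_i^\top p-\beta c_i),\qquad\psi'(t)=\min(1,t_+),$$

where now $p\in\mathbb R^m$. Its value, gradient, and generalized Hessian are computed in one pass. If the initial primal vector has a short description, the primal iterates can be recomputed from the stored dual iterates and penalty coefficients. Storing $T$ of these is within the memory allowed in Theorem 2(a), because $T\le L$.

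Consequently, any such implementation that uses numbers of length polynomial in $m,L,\log n$ and always solves (12) needs $2^{m-1}$ passes in the worst case. This holds for all rules for the penalty coefficient, regularization, and steplength that work within polynomial memory.

The same bounds apply to least absolute deviation regression with $m-1$ parameters. Put $w=\sum_i a_i-2b$, and consider

$$\Phi(y)=\sum_i|a_i^\top(y,1)|+\bigl|\,w^\top(y,1)+\|w\|_1\bigr|,\qquad y\in\mathbb R^{m-1}.$$

The last observation can be accumulated during a pass with $O(m(L+\log n))$ additional bits. We have $\Phi(y)\ge\|w\|_1+2F(y,1)$, with equality when $\|y\|_\infty\le1$. In the event of Lemma 1, the minimum of $\Phi$ is therefore at least $\|w\|_1$ if $\theta=0$ and at most $\|w\|_1-2$ if $\theta=1$. Hence its exact computation obeys the bounds of Theorem 2.

These results concern the worst-case order of the columns and memory measured in bits. The coefficient length in the hard problems exceeds the number of passes, so there is no conflict with methods whose pass counts are polynomial in $L$. We have not determined whether the Euclidean projection on the solution set, in the original setting of [1] without upper bounds, can be found in $\mathrm{poly}(m,\log n)$ passes with polynomial memory.
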